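\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{\bf On the Convergence Rate of the Intelligent Proportional Controller Applied to Linear and Nonlinear Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how fast the continuous-time intelligent proportional controller, built on the input delayed by $\tau$, can bring the output to zero. It is known that this controller cannot exponentially stabilize a linear plant of relative degree $r\geq2$. We turn this fact into a sharp limit on the convergence rate, valid for smooth input-affine plants with one input and one output. For all gains and delays, and along every bounded solution whose input jumps when the controller is switched on, the $L^2$ norm of the output on $[t,t+\tau]$ is not $o(t^{-\gamma})$, where $\gamma=(2r+1)/(4\lfloor r/2\rfloor)\leq7/4$. For each $r\geq2$, a linear plant attains this exponent. The bound follows from an inequality showing that decay of the output forces smoothness of the input. We also treat the critical and unstable cases of relative degree one, some intelligent PID controllers, and some approximations of the output derivative. For linear plants with $r\geq2$, zero input history and an initial jump, we find the exact asymptotics of the output norm whenever it tends to zero.
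\end{abstract}

\section{Introduction}

In the model-free control of Fliess and Join \cite{FJ}, everything that is unknown about a plant is gathered in one signal, which is estimated online and cancelled. The simplest such design is the intelligent proportional (iP) controller. With perfect cancellation, the output would obey $\dot y=-Ky$, and the designer could choose any exponential rate. The actual closed loop behaves differently. It has been studied with filtered estimators in \cite{Li}. In sampled form the iP controller is a PI controller, and exact stability conditions for first-order linear plants were recently obtained in \cite{B26}.

The closest work to ours is that of Belhadjoudja, Maghenem and Witrant \cite{BMW}, who consider linear plants and an estimate based on the delayed input. Their main result \cite[Theorem 1]{BMW} says that the loop is never exponentially stable when the relative degree is at least two. For relative degree one, it gives a range of gains for which the loop is unstable, and a critical gain for which it is not exponentially stable. The proof exhibits a chain of characteristic roots. It gives no rate, does not say which solutions are slow, and is restricted to linear plants.

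The same obstruction is classical in repetitive control \cite{Hara}, which uses the same delay loop; see \cite{Cal} for nonlinear repetitive schemes. For linear neutral systems, root chains approaching the imaginary axis are located in \cite{PB}, and non-exponential stability is studied in \cite{RSR}. Upper bounds on the regulation error for linear internal-model controllers are derived in \cite{Pau}. An energy method gives asymptotic stability of a scalar nonlinear critical equation in \cite{JL}. We do not know of an earlier lower bound on the output of individual solutions for a general class of nonlinear plants.

In this paper, we prove such a bound for bounded solutions of smooth input-affine plants. In the cases where \cite{BMW} rules out exponential stability, we show that the decay of the output is limited by the smoothness of the input. Switching the controller on from a constant input generally creates a jump, and this gives an algebraic limit whose exponent depends only on the relative degree. The exponent is optimal for every relative degree. If moreover the plant is analytic, the output can decay faster than every power of $t$ only if the input never moves. We also give a nonlinear counterpart of the instability statements of \cite{BMW}, and we obtain rate limits for derivative approximations and for intelligent PID controllers of order less than the relative degree. Both topics are proposed as future work in \cite{BMW}.

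Section \ref{s:prob} describes the closed loop, and Section \ref{s:prel} collects the tools. The results are stated and proved in Section \ref{s:main} and applied to two examples in Section \ref{s:ex}.

\medskip\noindent\textbf{Notation.}
Smooth means $C^\infty$, and $L_fh$ is the Lie derivative of $h$ along $f$. For a signal $v$, we write $v_\tau(t):=v(t-\tau)$, $\Delta_\delta v(t):=v(t+\delta)-v(t)$, and
\[
|v|_t:=\Big(\int_t^{t+\tau}|v|^2\Big)^{1/2},\qquad \|v\|:=\sup_{t\geq0}|v|_t,\qquad \|v\|_k:=\sum_{j=0}^k\|v^{(j)}\|,\qquad \|v\|_\infty:=\sup_{t\geq0}|v(t)|.
\]
We write $a\lesssim b$ if $a$ is at most a constant times $b$, $a\asymp b$ if $a\lesssim b\lesssim a$, and $a\sim b$ if $a/b\to1$. The letter $c$ denotes positive constants that may change from line to line.

\section{Problem Statement}\label{s:prob}

Consider the plant
\begin{equation}\label{plant}
\dot x=f(x)+g(x)u,\qquad y=h(x),
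\end{equation}
where $x\in\mathbb R^n$, $u,y\in\mathbb R$, and $f,g,h$ are smooth. Fix a compact set $\mathcal X\subset\mathbb R^n$ and a number $\bar u>0$, both arbitrarily large. We assume that the plant has relative degree $r\geq1$ on $\mathcal X$: the functions $L_gL_f^jh$, $0\leq j\leq r-2$, vanish on $\mathcal X$, and $\beta:=L_gL_f^{r-1}h$ has no zero in $\mathcal X$. Nothing is assumed about the zero dynamics. For the linear plants of \cite{BMW}, $r=a-b$ and $\beta=\beta_1/\alpha_1$ in the notation used there.

As in \cite{BMW}, the iP controller is
\begin{equation}\label{iP}
u=-\frac1\alpha\big(Ky+\hat F\big),\qquad \hat F=\dot y-\alpha u_\tau\qquad(t\geq0),
\end{equation}
with $\alpha\neq0$, $K\in\mathbb R$ and $\tau>0$. A \emph{solution} consists of a continuous $x$ on $[0,\infty)$ and a piecewise continuous, right-continuous $u$ on $[-\tau,\infty)$ that satisfy \eqref{plant}--\eqref{iP} with right derivatives. The restriction of $u$ to $[-\tau,0)$ is its \emph{history}. A solution is \emph{bounded} if $x(t)\in\mathcal X$ and $|u(t)|\leq\bar u$ for all $t\geq0$. Its \emph{initial jump} is
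\[
J:=u(0)-u(0^-).
\]
If $r\geq2$ and the history is constant, then $J=-(\dot y(0)+Ky(0))/\alpha$. In that case $J\neq0$ unless the plant already satisfies the target equation at $t=0$.

Our question is how fast $|y|_t$ can tend to zero along a given solution.

\section{Preliminaries}\label{s:prel}

\subsection{Two Classical Estimates}

\begin{lemma}[Gagliardo--Nirenberg--Moser inequalities {\cite[Chapter 13, Section 3]{Taylor}}]\label{l:moser}
Let $V,W$ be smooth and bounded on $[0,\infty)$, let $F$ be smooth, and let $i+j=k$. Then
\begin{gather*}
\|V\|_k\lesssim\|V\|+\|V^{(k)}\|,\qquad \|F(V)\|_k\lesssim1+\|V\|_k,\\
\|V^{(i)}W^{(j)}\|\lesssim\|V\|_\infty\|W\|_k+\|W\|_\infty\|V\|_k.
\end{gather*}
The constants depend on $k$ and $\tau$, and the second one also on $F$ and on a bound for $\|V\|_\infty$.
\end{lemma}

These are the usual inequalities on an interval of length $\tau$, followed by a supremum over all such intervals.

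\begin{lemma}[van der Corput {\cite[Theorem 2.2]{GK}}]\label{l:vdc}
Let $\phi$ be real and $C^2$ on an interval $I$ of length at most $R$, where $R\geq1$. If $0<\lambda\leq|\phi''|\leq c\lambda$ on $I$, then
$\big|\sum_{k\in I\cap\mathbb Z}e^{i\phi(k)}\big|\lesssim R\lambda^{1/2}+\lambda^{-1/2}$, with a constant depending only on $c$.
\end{lemma}

\subsection{Band-Pass Filters Along a Bounded Solution}

We use a version, local in time, of the Littlewood--Paley decomposition and its commutator estimates; see \cite[Chapter 2]{BCD} for the standard theory.

Fix a bounded solution. Append to $x$ the component $\xi$ defined by $\dot\xi=-\xi+u$, $\xi(0)=0$, and keep the name $x$ for the enlarged state. Since $|\xi|\leq\bar u$, this changes none of our assumptions. Both $x$ and $\dot x$ are bounded.

For $\psi\in C_c^\infty(0,1)$ and $\delta\in(0,1]$, let
\[
Q^\psi_\delta v(t):=\int_0^1\psi(\theta)\,v(t+\delta\theta)\,d\theta .
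\]
We drop the index $\delta$ when it is fixed. Minkowski's inequality and integration by parts give
\begin{equation}\label{Qrules}
|Q^\psi v|_t\lesssim\sup_{t'\geq t}|v|_{t'},\qquad Q^{-\psi'}v=\delta\frac{d}{dt}Q^\psi v=\delta\,Q^\psi\dot v,
\end{equation}
where the last equality holds for locally Lipschitz $v$. Let $\mathcal K_N:=\{\chi^{(N)}:\chi\in C_c^\infty(0,1)\}$. This is the set of kernels whose moments of orders $0,\dots,N-1$ vanish.

Fix integers $M\geq2$ and $d\geq1$, and a kernel $\varphi\in C_c^\infty(0,1)$ with integral $1$ whose moments of orders $1,\dots,M+d$ vanish. Put $S_\delta:=Q_\delta^\varphi$ and
\begin{equation}\label{mdef}
m=m(\delta):=\delta^{-1}\|x-S_\delta x\|+\delta^{M-1}\big(1+\|(S_\delta x)^{(M)}\|\big).
\end{equation}
This quantity measures the roughness of $\dot x$ at the time scale $\delta$. Until the end of the proof of Theorem \ref{t:main}, implicit constants are independent of $\delta$ and of time, and depend on the solution only through $\mathcal X$ and $\bar u$.

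\begin{lemma}\label{l:filter}
For $\psi\in\mathcal K_M$, smooth $F$, and $j\geq0$,
\begin{align}
\|Q^\psi F(x)\|&\lesssim\delta m,\label{fa}\\
\|(Q^\psi u)^{(j)}\|&\lesssim\delta^{-j}m,\label{fb}\\
\|Q^\psi(F(x)u)-F(x)Q^\psi u\|&\lesssim\delta m.\label{fc}
\end{align}
\end{lemma}

\begin{proof}
Write $\psi=(-1)^M\chi^{(M)}$, $X:=S_\delta x$ and $\Phi:=F(X)$. The functions $X$, $\dot X$ and $\dot\Phi$ are bounded uniformly in $\delta$. By \eqref{mdef} and Lemma \ref{l:moser},
\begin{equation}\label{Phi}
\|F(x)-\Phi\|\lesssim\|x-X\|\leq\delta m,\qquad \delta^M\big(\|X\|_M+\|\Phi\|_M\big)\lesssim\delta m.
\end{equation}
Since $Q^\psi\Phi=\delta^MQ^\chi\Phi^{(M)}$, this proves \eqref{fa}. Next, $Q^\psi u=\delta^{-1}Q^{-\psi'}\xi+Q^\psi\xi$, and $\mathcal K_M$ is closed under differentiation. So \eqref{fb} follows from \eqref{Qrules} and \eqref{fa}.

As $u$ is bounded, replacing $F(x)$ by $\Phi$ in \eqref{fc} causes an error $O(\delta m)$. It remains to estimate $\mathcal Tu$, where
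\[
\mathcal Tv(t):=\int_0^1\psi(\theta)\big[\Phi(t+\delta\theta)-\Phi(t)\big]v(t+\delta\theta)\,d\theta .
\]
Split $u=U+\dot\rho+\rho$, with $U:=S_\delta u$ and $\rho:=\xi-S_\delta\xi$. The kernel of $\mathcal T$ and its $\theta$-derivative are $O(\delta)$. One integration by parts therefore gives $\|\mathcal T(\dot\rho+\rho)\|\lesssim\|\rho\|\leq\delta m$.

For $U$, we have $\|U\|_\infty\lesssim1$ and $\|U\|_{M-1}\lesssim\|X\|_M$. Let $Z:=(\Phi U)^{(M-1)}-\Phi U^{(M-1)}$. Integrating by parts $M-1$ times, and once more in the term containing $Z$, we get
\[
\mathcal TU(t)=-\delta^{M-1}\int_0^1\chi'(\theta)\big[\Phi(t+\delta\theta)-\Phi(t)\big]U^{(M-1)}(t+\delta\theta)\,d\theta+\delta^MQ^\chi\dot Z(t).
\]
The first term has norm $\lesssim\delta^M\|U\|_{M-1}$. The function $\dot Z$ is a linear combination of the products $(\dot\Phi)^{(i)}U^{(M-1-i)}$, $0\leq i\leq M-1$. Hence $\|\dot Z\|\lesssim\|U\|_{M-1}+\|\Phi\|_M$ by Lemma \ref{l:moser}, and \eqref{Phi} gives \eqref{fc}.
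\end{proof}

\section{Main Results}\label{s:main}

We first show that the loop needs a long time to remove fast oscillations from the input. We then deduce the limit on the convergence rate. Finally, we compute the rate for linear plants and show that the limit is attained.

\subsection{Persistence of High Frequencies in the Closed Loop}

Along a bounded solution, \eqref{plant}--\eqref{iP} give
\begin{equation}\label{loop}
u_\tau=\sigma(x)u+w(x),\qquad y^{(r)}=\beta_0(x)+\beta(x)u,
\end{equation}
where $\sigma:=1+L_gh/\alpha$, $w:=(L_fh+Kh)/\alpha$ and $\beta_0:=L_f^rh$.

We call a loop of the form \eqref{loop} \emph{critical of order $d\geq1$} if $\sigma\equiv1$ or $\sigma\equiv-1$ on $\mathcal X$, and the first $d-1$ time derivatives of $w(x)$ are smooth functions of $x$. In that case there are smooth $w_0,w_1$ such that
\begin{equation}\label{wd}
\frac{d^d}{dt^d}w(x)=w_0(x)+w_1(x)u .
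\end{equation}
We denote by $q$ the smallest even integer with $q\geq d$. The iP loop is critical in two cases.
\begin{itemize}
\item If $r\geq2$, then $\sigma\equiv1$, and $y^{(j)}=L_f^jh(x)$ for $j<r$. We take $d=r-1$ and $q=2\lfloor r/2\rfloor$.
\item If $r=1$ and $\beta\equiv-2\alpha$ on $\mathcal X$, then $\sigma\equiv-1$. We take $d=1$ and $q=2$.
\end{itemize}
For linear plants, these are exactly the two ``not exponentially stable'' cases of \cite[Theorem 1]{BMW}. The two ``unstable'' cases of that theorem have $\sigma=0$ and $0<|\sigma|<1$.

\begin{lemma}\label{l:persist}
Consider a bounded solution, let $\psi\in\mathcal K_{M+d}$, and put $\varepsilon(T):=\sup_{t\geq T}|y|_t$. If the loop is critical of order $d$, then, uniformly in $T\geq0$ and $\delta\in(0,1]$,
\begin{equation}\label{key}
\|Q^\psi u\|\lesssim\delta^{-r}\varepsilon(T)+(\delta+T\delta^q)^{1/2}\,m .
\end{equation}
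If instead $|\sigma|<1$ on $\mathcal X$, then $\|Q^\psi u\|\lesssim\delta m$.
\end{lemma}

\begin{proof}
Let $v:=Q^\psi u$. Suppose first that $\bar\sigma:=\max_{\mathcal X}|\sigma|<1$. Apply $Q^\psi$ to the first equation in \eqref{loop}. By \eqref{fa} and \eqref{fc}, $|v|_t\leq\bar\sigma|v|_{t+\tau}+O(\delta m)$ for $t\geq0$. Since $\|v\|$ is finite, $\|v\|\lesssim\delta m$.

Now let the loop be critical. The second equation in \eqref{loop} gives, in the same way, $\|Q^\psi y^{(r)}-\beta(x)v\|\lesssim\delta m$. Since $|\beta|$ is bounded below on $\mathcal X$, \eqref{Qrules} yields
\begin{equation}\label{late}
|v|_t\lesssim\delta^{-r}\varepsilon(T)+\delta m\qquad(t\geq T).
\end{equation}

Let $0\leq t<T$, $I:=[t+\tau,T+\tau]$ and $e:=Q^\psi w(x)$. On $I$ we have $v_\tau=\sigma v+e$ with $\sigma=\pm1$. Therefore
\begin{equation}\label{energy}
|v|_t^2-|v|_T^2=\int_I(v_\tau^2-v^2)=\int_I(2\sigma ve+e^2).
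\end{equation}
Write $\psi=(-1)^d\chi^{(d)}$ with $\chi\in\mathcal K_M$, and let $V:=Q^\chi u$. By \eqref{Qrules} and \eqref{wd}, $v=\delta^dV^{(d)}$ and $e=\delta^dQ^\chi(w_0(x)+w_1(x)u)$. Lemma \ref{l:filter} gives
\[
\|V^{(j)}\|\lesssim\delta^{-j}m,\qquad\|v\|\lesssim m,\qquad\|e-\delta^dw_1(x)V\|\lesssim\delta^{d+1}m,\qquad\|e\|\lesssim\delta^dm .
\]
We use repeatedly that $\int_I|v_1v_2|\lesssim(1+T)\|v_1\|\|v_2\|$. If $d$ is even, it follows at once that \eqref{energy} is $O((1+T)\delta^qm^2)$.

If $d$ is odd, then $q=d+1\leq2d$, and \eqref{energy} equals
\[
2\sigma\delta^{2d}\int_Iw_1(x)VV^{(d)}+O\big((1+T)\delta^qm^2\big).
\]
For odd $d$, the product $VV^{(d)}$ is the derivative of
\[
\Pi:=\frac12\sum_{j=0}^{d-1}(-1)^jV^{(j)}V^{(d-1-j)} .
\]
On every interval of length $\tau$, $\int|\Pi|\lesssim\delta^{1-d}m^2$ and $\int|\dot\Pi|\lesssim\delta^{-d}m^2$. Hence $\|\Pi\|_\infty\lesssim\delta^{-d}m^2$. The function $w_1(x(\cdot))$ is bounded and Lipschitz, so integration by parts gives
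\[
\delta^{2d}\Big|\int_Iw_1(x)\dot\Pi\Big|\lesssim\big(\delta^d+(1+T)\delta^{d+1}\big)m^2 .
\]
For both parities, we obtain $|v|_t^2-|v|_T^2\lesssim(\delta+T\delta^q)m^2$. With \eqref{late}, this proves \eqref{key}.
\end{proof}

\subsection{Instability and Limits on the Convergence Rate}

\begin{theorem}\label{t:main}
Consider a bounded solution of \eqref{plant}--\eqref{iP}, with any $\alpha\neq0$, $K\in\mathbb R$ and $\tau>0$.
\begin{enumerate}
\item Suppose that $r\geq2$ and let $q=2\lfloor r/2\rfloor$, or suppose that $r=1$ and $\beta\equiv-2\alpha$ on $\mathcal X$ and let $q=2$. Then, for every real $s>0$ and every integer $k>s$,
\begin{equation}\label{main}
\limsup_{\delta\to0^+}\ \delta^{-s}\|\Delta_\delta^ku\|\ \leq\ c_0\,\limsup_{t\to\infty}\ t^{(r+s)/q}\,|y|_t ,
\end{equation}
where $c_0>0$ depends only on the plant, the controller, $\mathcal X$, $\bar u$, $s$ and $k$. Moreover, if $|y|_t=O(t^{-N})$ for every $N$, then $u$ is smooth on $[-\tau,\infty)$.
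\item Suppose that $r=1$ and $|1+\beta/\alpha|<1$ on $\mathcal X$. Then $u$ is smooth on $[-\tau,\infty)$. In particular, no nonsmooth history, however small, gives a bounded solution.
\end{enumerate}
\end{theorem}

\begin{proof}
We begin with \eqref{main}. Let $\Lambda$ be the upper limit on its right side; we may assume $\Lambda<\infty$. Choose $M>s+1$ in Section \ref{s:prel}.

\emph{Step 1: two inequalities between dyadic scales.} The kernel $\psi_0(\theta):=2\varphi(2\theta)-\varphi(\theta)$ belongs to $\mathcal K_{M+d+1}$. For $j\geq0$, put
\[
P_j:=Q^{\psi_0}_{2^{-j}}=S_{2^{-j-1}}-S_{2^{-j}},\qquad m_j:=m(2^{-j}),\qquad b_j:=2^j\big(\|P_jx\|+2^{-jM}\|(P_jx)^{(M)}\|\big).
\]
We have $x-S_{2^{-j}}x=\sum_{i\geq j}P_ix$ and $S_{2^{-j}}x=S_1x+\sum_{i<j}P_ix$. Hence
\begin{equation}\label{mb}
m_j\leq c\,2^{-j(M-1)}+\sum_{i\geq j}2^{j-i}b_i+\sum_{i<j}2^{(i-j)(M-1)}b_i .
\end{equation}
By \eqref{Qrules}, $b_j$ is the sum of two terms $\|Q^\chi_{2^{-j}}\dot x\|$, with two fixed kernels $\chi\in\mathcal K_{M+d}$. In particular, $(b_j)$ is bounded. Since $\dot x=f(x)+g(x)u$, Lemma \ref{l:filter} gives $\|Q^\chi\dot x\|\lesssim\|Q^\chi u\|+\delta m$. Apply \eqref{key} with $\delta=2^{-j}$ and $T=\eta2^{jq}$, where $\eta>0$. We obtain
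\begin{equation}\label{bm}
b_j\leq c_12^{-js}a_j+c_1(2^{-j}+\eta)^{1/2}m_j,\qquad a_j:=2^{j(r+s)}\varepsilon(\eta2^{jq}),
\end{equation}
with $c_1$ independent of $\eta$. The sequence $(a_j)$ is bounded, and $\limsup a_j\leq\eta^{-(r+s)/q}\Lambda$.

\emph{Step 2: absorption.} Let $c_2:=2+\sum_{l\geq1}2^{-l(M-1-s)}$. Fix $\eta$ and $j_0$ such that $c_1c_2(2^{-j_0}+\eta)^{1/2}\leq1/2$. For $N\geq0$, let $W_j:=2^{s\min(j,N)}$ and $B_N:=\sup_jW_jb_j$, which is finite. We have $W_j\leq W_i$ for $i\geq j$, and $W_j\leq2^{s(j-i)}W_i$ for $i<j$. So \eqref{mb} gives $W_jm_j\leq c+c_2B_N$. Using \eqref{bm} for $j\geq j_0$ and the boundedness of $(b_j)$ for $j<j_0$, we find
\[
B_N\leq c+c_1\sup_ja_j+B_N/2,
\]
with $c$ independent of $N$. Therefore $(2^{js}b_j)$ is bounded.

Let $B:=\limsup2^{js}b_j$. Dominated convergence in \eqref{mb} gives $\limsup2^{js}m_j\leq c_2B$. Then \eqref{bm} gives $B\leq c_1\eta^{-(r+s)/q}\Lambda+B/2$. Consequently,
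\begin{equation}\label{mrate}
\limsup_{j\to\infty}2^{js}m_j\lesssim\Lambda .
\end{equation}

\emph{Step 3: regularity of the input.} Locally in $L^2$, $u=S_1u+\sum_jP_ju$. By \eqref{fb}, $\|(P_ju)^{(l)}\|\lesssim2^{jl}m_j$ for every $l\geq0$. Taking $l=0$ and $l=k$, we get
\[
\delta^{-s}\|\Delta_\delta^ku\|\lesssim\delta^{k-s}+\sum_{j\geq0}\min\big\{(2^j\delta)^{-s},(2^j\delta)^{k-s}\big\}\,2^{js}m_j .
\]
The sum of the minima is bounded uniformly in $\delta$, and each of them tends to zero with $\delta$. Thus \eqref{mrate} implies \eqref{main}.

By \eqref{mrate}, the series $\sum_j\|(P_ju)^{(l)}\|$ converges for $l<s$. If $\Lambda$ is finite for every $s$, then $u$ has locally square-integrable derivatives of all orders on $[0,\infty)$. So $u$ and $x$ are smooth there, and the first equation in \eqref{loop} shows that $u$ is smooth on $[-\tau,\infty)$. This proves item 1.

For item 2, take $d=1$ in Section \ref{s:prel}. The last assertion of Lemma \ref{l:persist} gives \eqref{bm} with $a_j$ replaced by $0$. Steps 2 and 3 then apply for every $s$, with $\Lambda=0$.
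\end{proof}

\begin{remark}\label{r:general}
The proof of item 1 uses only \eqref{plant}, \eqref{loop} and \eqref{wd}. It therefore applies to every critical loop of order $d$. Step 2 is in the spirit of Tao's frequency envelopes \cite{Tao}. Item 2 is a time-reversed analogue of the smoothing property of neutral equations with a stable difference operator, due to Hale \cite{Hale}.
\end{remark}

\begin{corollary}\label{c:jump}
Under the assumptions of item 1 of Theorem \ref{t:main}, the following hold.
\begin{enumerate}
\item With $\gamma:=(2r+1)/(2q)$,
\begin{equation}\label{limit}
\limsup_{t\to\infty}\ t^{\gamma}|y|_t\geq|J|/c_0 .
\end{equation}
In particular, if $J\neq0$, then $y(t)$ is not $o(t^{-\gamma})$.
\item If $f,g,h$ are real analytic, the history is a constant $u_0$, and $|y|_t=O(t^{-N})$ for every $N$, then $u(t)=u_0$ for all $t$.
\end{enumerate}
\end{corollary}

\begin{proof}
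Since $x$ is continuous, \eqref{loop} shows that $u$ jumps by $\pm J$ at $t=\tau$. Hence $\int_{\tau-\delta}^\tau|\Delta_\delta u|^2=(J^2+o(1))\delta$. Now \eqref{main} with $s=1/2$ and $k=1$ gives \eqref{limit}.

In item 2, $u$ is smooth on $[-\tau,\infty)$, so $u-u_0$ vanishes to infinite order at $t=0$. On $[0,\tau)$ we have $u=\sigma(u_0-w(x))$ with $\sigma=\pm1$, so $x$ solves an analytic differential equation. Thus $u$ is analytic on $[0,\tau)$, up to and including $t=0$, and it equals $u_0$ there. The same argument applies on each subsequent interval of length $\tau$.
\end{proof}

For $r=1,2,3,4,5$, the exponent $\gamma$ equals $3/4$, $5/4$, $7/4$, $9/8$, $11/8$. It never exceeds $7/4$, and it tends to $1$ as $r\to\infty$. The next result covers three variants of \eqref{iP}.

\begin{corollary}\label{c:variants}
For each controller below, \eqref{limit} holds along every bounded solution, with $\gamma=(2r+1)/(2q)$ and $q$ the smallest even integer with $q\geq d$. Any controller state $x_c$ is counted as part of $x$, and so is required to be bounded.
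\begin{enumerate}
\item The intelligent PID controller of order $\nu<r$,
\[
u=u_\tau-\alpha^{-1}\big(y^{(\nu)}+K_\nu y^{(\nu-1)}+\dots+K_1y+K_0x_c\big),\qquad\dot x_c=y,
\]
where $x_c$ is omitted if $K_0=0$. Here $d=r-\nu$.
\item The controller \eqref{iP} with $\dot y$ replaced by $F_2(x_c,y)$, where $\dot x_c=F_1(x_c,y)$ is a finite-dimensional filter and $F_1,F_2$ are smooth. Here $r\geq1$ and $d=r$.
\item The controller \eqref{iP} with $\dot y$ replaced by $(y-y_\tau)/\tau$, where $y$ is extended continuously to $[-\tau,0]$. Here $r\geq1$ and $d=r$.
\end{enumerate}
\end{corollary}

\begin{proof}
In the first two cases, $u_\tau=u+w(x)$, and the first $d-1$ derivatives of $w(x)$ are smooth functions of $x_c,y,\dots,y^{(r-1)}$, hence of $x$. In the third case, let $\tilde u:=u+y/(\alpha\tau)$. This signal is bounded, has the same initial jump as $u$, and satisfies $\tilde u_\tau=\tilde u+Ky/\alpha$. With $\tilde u$ as input, the plant keeps the form \eqref{plant} and the function $\beta$ is unchanged. So each loop is critical of order $d$. By Remark \ref{r:general}, the proof of \eqref{limit} applies.
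\end{proof}

For $r=1$, the exact iP law can give exponential stability \cite[Theorem 2]{BMW}. With either of these two approximations of $\dot y$, the output of a bounded solution with $J\neq0$ is not even $o(t^{-3/4})$.

\subsection{A Convergence Result and Optimality of the Exponent}

Consider now a linear plant $\dot x=Ax+Bu$, $y=Cx$, with transfer function $G(z)\sim\beta z^{-r}$ as $z\to\infty$. Suppose that the iP loop is critical, so that $\sigma=\pm1$, and put
\[
H:=\alpha^{-1}C(A+KI),\qquad L(z):=\sigma H(zI-A)^{-1}B,\qquad E(z):=1-\sigma e^{-\tau z}+L(z).
\]
For $r\geq2$, $L(z)=(z+K)G(z)/\alpha$. The \emph{characteristic roots} are the zeros of $\det(zI-A)E(z)$. The next theorem does not assume that the solution is bounded.

\begin{theorem}\label{t:lin}
Consider a linear plant with $r\geq2$, or with $r=1$ and $\beta=-2\alpha$, under \eqref{iP}. Take a solution with zero history and $J\neq0$.
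\begin{enumerate}
\item If all characteristic roots have negative real part, then $|y|_t\to0$.
\item If $|y|_t\to0$, then $|1+L(i\omega)|^2-1\sim\kappa\omega^{-p}$ as $\omega\to\infty$, for some $\kappa>0$ and some even $p\geq q$, and
\begin{equation}\label{exact}
|y|_t^2\sim\frac{\beta^2J^2}{\pi p}\,\Gamma\Big(\frac{2r+1}{p}\Big)\Big(\frac{\tau}{\kappa t}\Big)^{(2r+1)/p}\qquad(t\to\infty).
\end{equation}
\item If all characteristic roots have negative real part and $p=q$, then $x$ and $u$ are bounded and $|y|_t\asymp t^{-\gamma}$.
\end{enumerate}
\end{theorem}

\begin{proof}
By the method of steps, the solution is piecewise smooth and grows at most exponentially. Its Laplace transforms are
\[
\hat u(z)=\frac{-\sigma H(zI-A)^{-1}x(0)}{E(z)}=\frac{J/z+O(z^{-2})}{E(z)},\qquad\hat x=(zI-A)^{-1}\big(x(0)+B\hat u\big),\qquad\hat y=C\hat x .
\]
By Cramer's rule for the linear system satisfied by $(\hat x,\hat u)$, all their poles are characteristic roots. If $|y|_t\to0$, then $\hat y$ is holomorphic for $\Re z>0$ and $\hat y(z)=o(1/\Re z)$ as $\Re z\to0^+$. So, under the hypothesis of any of the three items, $\hat y$ has no pole with $\Re z\geq0$. We prove the conclusions of item 2 from this fact alone, which also proves item 1.

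\emph{Step 1: the root chain} (compare \cite{PB}). Let $\Omega:=\{\omega\in\mathbb R:e^{i\tau\omega}=\sigma\}$, a symmetric progression with step $2\pi/\tau$. Since $L(z)\to0$ as $z\to\infty$, every large zero of $E$ is close to $i\Omega$. By the implicit function theorem, these zeros are $z_\omega=i\omega-\zeta(\omega)$, for $\omega\in\Omega$ with $|\omega|\geq\omega_0$ and $\omega_0$ large. Here $\zeta$ is the convergent power series in $1/\omega$, without constant term, that solves
\[
\tau\zeta=\log\big(1+L(i\omega-\zeta)\big).
\]
We have $E'(z_\omega)=\tau+O(1/\omega)$. So the residues of $\hat u$ and $\hat y$ at $z_\omega$ are, respectively,
\begin{equation}\label{res}
\frac{J}{i\tau\omega}+O(\omega^{-2})\qquad\text{and}\qquad Y_\omega\sim\frac{\beta J}{\tau(i\omega)^{r+1}} .
\end{equation}
Thus $z_\omega$ is a pole of $\hat y$, and $\Re\zeta(\omega)>0$. Since $L'(z)=O(z^{-2})$,
\[
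2\tau\,\Re\zeta(\omega)\,\big(1+O(\omega^{-2})\big)=\log|1+L(i\Im z_\omega)|^2 .
\]
The even rational function $|1+L(i\omega)|^2-1$ is therefore positive for large $\omega$. It is also $O(\omega^{-d})$. This gives $\kappa>0$ and an even $p\geq q$, and
\begin{equation}\label{rezeta}
\Re\zeta(\omega)\sim\frac{\kappa}{2\tau}\,\omega^{-p}.
\end{equation}

\emph{Step 2: residue expansion.} Choose $a>0$ such that no characteristic root has real part $-a$. Move the Laplace inversion contour to $\Re z=-a$, using horizontal segments midway between points of $i\Omega$. On these segments, and on the new line for large $|z|$, $1/E$ is bounded. So the segments contribute nothing in the limit. On the new line, up to integrable terms $O(z^{-2})$, the transforms $\hat x$ and $\hat u$ equal $x(0)/z$ and $J/(z(1-\sigma e^{-\tau z}))$. These two functions are holomorphic and $O(1/z)$ for $\Re z\leq-a$, so they contribute nothing for $t>0$, by Jordan's lemma. Hence $x(t)$ and $u(t)$ equal their symmetrically summed residue series up to $O(e^{-at})$, whenever $t>0$ is not a multiple of $\tau$. In particular,
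\[
y(t)=\sum_{|\omega|\geq\omega_0}Y_\omega e^{z_\omega t}+O(e^{-ct}),
\]
where all sums over $\omega$ run over $\Omega$.

\emph{Step 3: the rate.} For $\theta\in[0,\tau]$, we have $e^{z_\omega\theta}=e^{i\omega\theta}+O(1/\omega)$. Replacing $e^{z_\omega\theta}$ by $e^{i\omega\theta}$ in the series for $y(t+\theta)$ thus causes an error
\[
\lesssim\sum_{\omega\geq\omega_0}\omega^{-r-2}e^{-ct\omega^{-p}}\lesssim t^{-(r+1)/p}=o\big(t^{-(2r+1)/(2p)}\big).
\]
By Parseval's identity, \eqref{res} and \eqref{rezeta}, the modified series has squared $L^2(0,\tau)$ norm
\[
\tau\sum_{|\omega|\geq\omega_0}|Y_\omega|^2e^{-2t\Re\zeta(\omega)}\sim\frac{\beta^2J^2}{\pi}\int_0^\infty\omega^{-2r-2}\exp\Big(-\frac{\kappa t}{\tau\omega^p}\Big)d\omega .
\]
Indeed, any fixed number of terms is exponentially small. After rescaling $\omega$ by $t^{1/p}$, the others lie between two Riemann sums whose constants are arbitrarily close to those shown. Evaluating the integral gives \eqref{exact}.

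\emph{Step 4: boundedness.} Assume the hypotheses of item 3. The residues of $\hat x$ at $z_\omega$ are $O(\omega^{-2})$, so $x$ is bounded. For $u$, by \eqref{res} and conjugate symmetry, it suffices to bound
\[
\Im\sum_{\omega\geq\omega_0}\omega^{-1}e^{i\omega t-t\zeta(\omega)}
\]
uniformly in $t\geq1$. Let $\mu\geq d$ be the relative degree of $L$. Then $\zeta(\omega)\sim\ell(i\omega)^{-\mu}$ with $\ell$ real and nonzero, and $\mu\leq p=q\leq\mu+1$.

For $\omega>t^{1/\mu}$, we have $|e^{-t\zeta(\omega)}-1|\lesssim t\omega^{-\mu}$. Replacing $e^{-t\zeta(\omega)}$ by $1$ in this range changes the sum by $O(1)$. What remains is a tail of $\sum\omega^{-1}\sin(\omega t)$. This is the Fourier series of a sawtooth or a square wave, whose partial sums are uniformly bounded.

Split the other terms into blocks $R<\omega\leq2R$, with $R=2^{-j}t^{1/\mu}\geq\omega_0/2$ and $j\geq1$. If $\mu$ is even, then $p=\mu$, and block $j$ contributes $O(\exp(-c2^{j\mu}))$, which is summable.

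If $\mu$ is odd, then $p=\mu+1$. On a block, the second derivative of the phase $\omega t-t\Im\zeta(\omega)$ has modulus $\asymp\lambda:=tR^{-\mu-2}$. As $\Re\zeta$ is a power series in $1/\omega$, it is monotone for $\omega\geq\omega_0$. So the amplitude $\omega^{-1}e^{-t\Re\zeta(\omega)}$ has supremum and total variation $\lesssim R^{-1}e^{-ctR^{-\mu-1}}$ on the block. By Lemma \ref{l:vdc} and summation by parts, the block contributes
\[
\lesssim e^{-ctR^{-\mu-1}}\Big(R^{-1/2}(tR^{-\mu-1})^{1/2}+(tR^{-\mu})^{-1/2}\Big)\lesssim R^{-1/2}+2^{-j\mu/2}.
\]
The sum over the blocks is bounded independently of $t$, so $u$ is bounded. The rate in item 3 is \eqref{exact} with $p=q$.
\end{proof}

It remains to show that the hypotheses of item 3 can be met.

\begin{proposition}\label{p:sharp}
Let $K>0$ and $\tau>0$. In each of the following cases, all characteristic roots have negative real part and $p=q$:
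\begin{enumerate}
\item the plant $\dot y=-2\alpha u$, for any $\alpha\neq0$;
\item any minimal linear plant with $r=2$ whose zeros have negative real part, if $\alpha\beta>0$ and $|\alpha|$ is below a threshold independent of $\tau$;
\item a suitable linear plant of any given relative degree $r\geq2$, for any given $\alpha\neq0$.
\end{enumerate}
Consequently, for every $r\geq1$, the exponent $\gamma$ in Corollary \ref{c:jump} cannot be lowered.
\end{proposition}

\begin{proof}
In case 1, $L=2K/z$, so $p=2$. The characteristic function is $z+2K+ze^{-\tau z}$, and $|z+2K|>|z|$ for $\Re z\geq0$.

For case 2, we use the small-gain argument of repetitive control \cite{Hara}. We have $1/L=\alpha(z/\beta+D(z))$, where $D$ is independent of $\alpha$ and bounded for $\Re z\geq0$. For small $|\alpha|$, it follows that $|1+1/L|^2-|1/L|^2=1+2\Re(1/L)\geq1/2$ in that half-plane. The characteristic function is $1+1/L-e^{-\tau z}/L$ times the Hurwitz polynomial $\det(zI-A)L(z)$. So it has no zero with $\Re z\geq0$. Also $|1+L(i\omega)|^2-1\geq|L(i\omega)|^2/2$, so $p=2$.

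In case 3, let $d=r-1$, $l=\lfloor d/2\rfloor$, $a=1/(2d\tau)$, and take a minimal realization of
\[
G(z):=\frac{\alpha\epsilon L_0(z)}{z+K},\qquad L_0(z):=\frac{(a-z)^l}{(a+z)^{d+l}},
\]
with $\epsilon>0$ small. Then $A$ is Hurwitz and $L=\epsilon L_0$. For $\omega\geq\pi/\tau$, the angle $\vartheta:=\arctan(a/\omega)$ satisfies $2d\vartheta\leq1/\pi$, and
\[
(a^2+\omega^2)^{d/2}\,\Re L_0(i\omega)=\begin{cases}\cos(2d\vartheta)&\text{if $d$ is even},\\ \sin((2d-1)\vartheta)&\text{if $d$ is odd}.\end{cases}
\]
Hence $\Re L_0(i\omega)\geq c|\omega|^{-q}$ for $|\omega|\geq\pi/\tau$, which gives $p=q$.

Suppose that $e^{-\tau z}=1+\epsilon L_0(z)$ with $\Re z\geq0$. Both $L_0$ and $L_0'$ are bounded in this half-plane. So $z$ lies within $O(\epsilon)$ of $2\pi ik/\tau$ for some integer $k$, uniformly in $k$. If $k=0$, then $\Re L_0(z)>0$ because $L_0(0)>0$, and this contradicts $|e^{-\tau z}|\leq1$. If $k\neq0$, then $|\Im z|\geq\pi/\tau$, and
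\[
1-\frac\tau2\Re z\geq e^{-\tau\Re z}\geq|1+\epsilon L_0(i\Im z)|-c\epsilon\Re z>1-c\epsilon\Re z,
\]
which is impossible for small $\epsilon$.

In all three cases $H\neq0$, so $J=-\sigma Hx(0)\neq0$ for some $x(0)$. Item 3 of Theorem \ref{t:lin} then gives a bounded solution with $|y|_t\asymp t^{-\gamma}$.
\end{proof}

\section{Examples}\label{s:ex}

\begin{example}
The plant $\ddot y=y+u$ with $K=5$ and $\alpha=0.1$ is simulated in \cite[Example 2]{BMW}, where the output is observed to stay bounded. We can determine its behavior for all $\alpha>0$ and $\tau>0$. Take zero history and $\dot y(0)+5y(0)\neq0$, and put $k:=1/\alpha$. The characteristic function is $P(z)-(z^2-1)e^{-\tau z}$, with $P(z):=z^2+kz+5k-1$, and
\[
|1+L(i\omega)|^2-1=\frac{k(k-10)\omega^2+(5k-1)^2-1}{(1+\omega^2)^2}.
\]
For $k\geq10$, this expression is positive and $P$ is Hurwitz. The maximum principle then gives $|z^2-1|<|P(z)|$ for $\Re z\geq0$, so all characteristic roots have negative real part. Theorem \ref{t:lin} yields three regimes.
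\begin{itemize}
\item If $0<\alpha<0.1$, then $p=2$ and $|y|_t\asymp t^{-5/4}$.
\item If $\alpha=0.1$, then $p=4$, $\kappa=2400$, and $|y|_t\asymp t^{-5/8}$.
\item If $\alpha>0.1$, the expression is negative for large $\omega$, so $|y|_t$ does not tend to zero.
\end{itemize}
The gains used in \cite{BMW} thus lie exactly on the boundary of the region of convergence.
\end{example}

\begin{example}
Consider the pendulum $\ddot y=-\sin y+u$ under \eqref{iP}, with any parameters and zero history. By Corollary \ref{c:jump}, no bounded solution with $\dot y(0)+Ky(0)\neq0$ satisfies $y(t)=o(t^{-5/4})$.

Now take any bounded solution whose output decays faster than every power of $t$. Then $u\equiv0$ by Corollary \ref{c:jump}, and \eqref{iP} gives $\dot y=-Ky\to0$. The energy $\dot y^2/2+1-\cos y$ is constant and tends to zero, so $y\equiv0$. Hence the equilibrium is the only bounded solution with zero history whose output converges to zero exponentially.
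\end{example}

\section{Conclusion}

For smooth input-affine plants of relative degree at least two, and at the critical gain in relative degree one, the output of a bounded solution under the iP controller can decay only as fast as the smoothness of the input permits. An initial jump limits the rate to $t^{-\gamma}$, in the sense of \eqref{limit}, and linear plants attain this rate for every relative degree. These results concern the continuous-time law with an unfiltered delayed input. They do not apply to sampled implementations, or to estimators that also filter the input. Two questions remain open: whether the upper limit in \eqref{limit} can be replaced by a lower limit for nonlinear plants, and whether the boundedness of the input can be dropped for such plants.

\end{document}
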